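# CAN THE APPROXIMATE LINEAR PROGRAM CHOOSE ITS OWN WEIGHTS AND CONSTRAINTS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for approximate linear programming usually take two things for granted: state relevance weights suited to the policy being computed, and a way to enforce the constraints, such as samples from an optimal policy. We show that a convex, soft-minimum version of the program can generate both by simulation. We consider $\alpha$-discounted problems with costs in $[0,1]$ and computable one-step feature expectations. We assume that $m$ normalized features, with coefficients of norm at most $B$, approximate within $\varepsilon$ in maximum norm the entropy-regularized cost-to-go at an explicit finite sequence of regularization levels. Given $\varepsilon$ and $B$, our algorithm finds with high probability a greedy policy with loss $O(\varepsilon\sqrt{m\log(B/\varepsilon)}/(1-\alpha)^2)$. Its running time is polynomial and does not depend on the number of states. If only the optimal cost-to-go and its weakly regularized versions are well approximated, exponentially many queries can be necessary.

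## 1. Introduction

The approximate linear program (ALP) studied in [2] has few variables, but one constraint for each state-action pair, and its solution depends on a state relevance weight. Both facts lead to circular requirements. The policy bound of [2] calls for a weight that matches the state frequencies of the resulting policy. The sampling analyses of [3, 7] call for states drawn from an optimal policy.

Le Tallec and Weber [1] proposed to feed the frequencies of the ALP policy back into the program. They smoothed this iteration with $\delta$-greedy policies and let $\delta$ tend to zero. This gave a conditional existence theorem, but no convergent algorithm. Related schemes appear in [4, 5, 6, 8], and the one in [6] also resamples the constraints. Recently, [9] proved convergence of a sufficiently smoothed dual iteration, with an a posteriori policy bound, assuming that the full ALP can be solved.

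In this paper, we turn the decrease of $\delta$ into a polynomial algorithm that is given neither weights nor a sampling distribution. The price is a stronger assumption than in [2]. The features must approximate the regularized cost-to-go at each value of $\delta$ used, and not only the optimal cost-to-go $J^*$.

Some such price is expected, since planning is hard when only $J^*$ is linear in the features [14, 15]. Known efficient planners for discounted problems assume, for example, a small set of states whose features contain all others in their convex hull [10], or features that approximate the action values of *every* policy [11, 12, 13]. The planner of [13] needs only a simulator, and its loss has one less factor $1/(1-\alpha)$ than ours. However, approximating the values of all policies can require as many features as there are states. Our assumption can be met in every problem by a number of features independent of the number of states. In finite horizon, [16] obtains an efficient algorithm from linearity at a single regularization level. We show that a very accurate approximation at a single level is not enough for discounted problems.

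Section 2 introduces the soft program and our assumption. Section 3 contains the key inequality: a candidate that does not overestimate too much can be checked on the trajectories of *its own* $\delta$-greedy policy. Section 4 gives the algorithm and the main result, Theorem 4.1. Section 5 proves the lower bound.

### 1.1. Finite Markov decision process framework.

The state space $\mathcal S$ is finite, and each control set $U(x)$ has at most $A$ elements, with $A\ge2$. Control $u$ in state $x$ costs $g_u(x)\in[0,1]$ and leads to state $y$ with probability $P_u(x,y)$. We write $P_u(x)J=\sum_yP_u(x,y)J(y)$. The discount factor is $\alpha\in(0,1)$, and

$$H=1/(1-\alpha).$$

A stationary, possibly randomized, policy $\pi$ has transition matrix $P_\pi$ and cost-to-go $J_\pi$. Its *loss* from the initial distribution $\nu$ is $\|J_\pi-J^*\|_{1,\nu}=\nu^T(J_\pi-J^*)$.

The feature matrix $\Phi$ has $m$ columns, and its rows satisfy $\|\Phi(x)\|_2\le1$. A *weight* is a probability distribution on $\mathcal S$. The *successor weights* of $x$ are the distributions $P_u(x,\cdot)$, $u\in U(x)$.

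**Assumption 1.1.** *We can sample from $\nu$. At any state $x$ already encountered, we can list $U(x)$, evaluate $\Phi(x)$, $g_u(x)$ and $P_u(x)\Phi$, and sample from $P_u(x,\cdot)$.*

This is what is needed to simulate the system and to write down one ALP constraint. Running time counts these queries and operations on real numbers, including $\exp$, $\ln$ and square roots.

A *run* of $\pi$ from a weight $c$ starts at $x_0\sim c$, follows $\pi$, and stops with probability $1-\alpha$ after each visited state. It visits $H$ states on average. For $G\subset\mathcal S$, let $p(c,\pi,G)$ be the probability that a run visits a state outside $G$.

**Lemma 1.2.** *Let $a,M\ge0$. If $W\le a+\alpha P_\pi W$ on $G$ and $W\le M$ outside $G$, then $c^TW\le aH+M\,p(c,\pi,G)$.*

*Proof.* Let $\sigma$ be the first time at which the unstopped chain is outside $G$, so that $p(c,\pi,G)=E[\alpha^\sigma]$. Iterating the inequality gives $c^TW\le aH+E[\alpha^{\sigma\wedge t}W(x_{\sigma\wedge t})]$. Let $t\to\infty$. □

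## 2. The linear programming approach with $\delta$-greedy policies

Let $TJ(x)=\min_u\{g_u(x)+\alpha P_u(x)J\}$. The greedy policy $\pi_J$ attains this minimum, with ties broken by a fixed rule. The ALP with weight $c$ maximizes $c^T\Phi r$ subject to $\Phi r\le T\Phi r$.

For $\delta>0$, define the soft operator and the $\delta$-greedy policy by

$$T_\delta J(x)=-\delta\ln\Big(\frac1{|U(x)|}\sum_{u\in U(x)}e^{-(g_u(x)+\alpha P_u(x)J)/\delta}\Big),$$

$$\pi_J^\delta(u|x)=\frac1{|U(x)|}\,e^{(T_\delta J(x)-g_u(x)-\alpha P_u(x)J)/\delta}.$$

The operator $T_\delta$ is monotone and concave, and it is an $\alpha$-contraction in maximum norm. Its fixed point $J_\delta$ is the entropy-regularized cost-to-go [18]. By concavity, the constraints $\Phi r\le T_\delta\Phi r$ are convex in $r$.

We will lower $\delta$ through the levels

$$\delta_k=H/k,\qquad J^k=J_{\delta_k}\quad(k\ge1),$$

and we put $J^0=H\mathbf 1$. The two propositions of this section are proved in the appendix.

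**Proposition 2.1.** *For all $\delta>0$, all $J$ and all $k\ge1$,*

$$TJ\le T_\delta J,\qquad 0\le J_\delta\le\min\{H,\ J^*+\delta H\ln A\},\qquad 0\le J^{k-1}-J^k\le\delta_k .$$

**Assumption 2.2.** *We are given an integer $K\ge1$ and numbers $B\ge1$ and $0<\varepsilon\le1/4$. For each $k=1,\dots,K$ there is an unknown vector $r_k^*$ with*

$$\|r_k^*\|_2\le B,\qquad\|J^k-\Phi r_k^*\|_\infty\le\varepsilon .$$

Like the assumption that $J^*$ is well approximated, this asks for good features and excludes no dynamics.

**Proposition 2.3.**

*(a) For every problem and every $K$, some set of $K$ features satisfies Assumption 2.2 with $B=H\sqrt K$ and every $\varepsilon$.*

*(b) If every $J_\pi$ is within $\varepsilon$ in maximum norm of some $\Phi r$ with $\|r\|_2\le B$, then Assumption 2.2 holds for every $K$.*

*(c) There are problems of every size in which one feature represents all the $J_\delta$ exactly, while approximating all the $J_\pi$ with error below $H/2$ requires $|\mathcal S|$ features.*

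## 3. Two performance bounds

### 3.1. A bound for greedy policies.

The first bound is a local form of a standard estimate. The approximation has to be accurate only where its greedy policy goes.

**Theorem 3.1.** *Let $\Delta\ge0$, and suppose that $|P_u(x)(J-J_\delta)|\le\Delta$ for all $x\in G$ and $u\in U(x)$. Then*

$$\|J_{\pi_J}-J^*\|_{1,\nu}\le\delta H\ln A+2\Delta H+H\,p(\nu,\pi_J,G).$$

*Proof.* For $x\in G$ and $u=\pi_J(x)$,

$$g_u(x)+\alpha P_u(x)J_\delta\le TJ_\delta(x)+2\Delta\le J_\delta(x)+2\Delta .$$

Hence $W=J_{\pi_J}-J_\delta$ satisfies $W\le2\Delta+\alpha P_{\pi_J}W$ on $G$, and $W\le H$ everywhere. Apply Lemma 1.2 and Proposition 2.1. □

### 3.2. Checking the constraints along the candidate's own trajectories.

The constraints of the ALP serve to make $\Phi r$ a lower bound. The usual proof sums them along the trajectories of an optimal policy, which is why that policy appears in the sampling distributions of [3, 7]. For the soft operator, we can use the candidate's own policy instead. The proof rests on the exponential change of variable familiar from linearly solvable control [17].

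**Theorem 3.2.** *Let $s,D,M\ge0$ and $J\le M$. Suppose that for all $x\in G$ and $u\in U(x)$,*

$$J(x)\le T_\delta J(x)+s,\qquad P_u(x)(J-J_\delta)\le D .$$

*Then for every weight $c$,*

$$c^TJ\le c^TJ_\delta+sH+Me^{D/\delta}\,p(c,\pi_J^\delta,G). \tag{3.1}$$

*Proof.* Write $\pi=\pi_J^\delta$. The definition of $\pi$ and the equation $T_\delta J_\delta=J_\delta$ give, at every state,

$$\sum_u\pi(u|x)\,e^{\alpha P_u(x)(J-J_\delta)/\delta}=e^{(T_\delta J(x)-J_\delta(x))/\delta}.$$

Put $h=J-J_\delta-sH\mathbf 1$. Since $sH-s=\alpha sH$, the first hypothesis yields

$$e^{h(x)/\delta}\le\sum_u\pi(u|x)\,e^{\alpha P_u(x)h/\delta},\qquad x\in G. \tag{3.2}$$

Let $\psi(y)=\delta(e^{y/\delta}-1)$ for $y\le D$, and continue $\psi$ along its tangent for $y>D$. This function is convex and increasing, with $\psi(0)=0$ and slope at most $e^{D/\delta}$. Moreover, $y\le\psi(y)\le\delta(e^{y/\delta}-1)$ for all $y$.

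For $x\in G$, the second hypothesis gives $\alpha P_u(x)h\le D$. Therefore (3.2) implies

$$\psi(h(x))\le\sum_u\pi(u|x)\,\psi\big(\alpha P_u(x)h\big)\le\alpha\sum_u\pi(u|x)\sum_yP_u(x,y)\,\psi(h(y)).$$

The last step uses convexity and $\psi(0)=0$. Also $h\le M$, so $\psi(h)\le Me^{D/\delta}$ everywhere. Lemma 1.2 with $W=\psi(h)$ and $a=0$ gives

$$c^Th\le c^T\psi(h)\le Me^{D/\delta}\,p(c,\pi,G).\qquad\square$$

The overestimate $D$ enters (3.1) only as a multiplier of a probability that can be tested by simulation, and the exponent contains no factor $H$. Thus a crude bound, with $D$ of the order of $\delta$, can be improved to one close to $sH$. This will keep errors from accumulating from one level to the next.

### 3.3. Proposed criterion to choose the state relevance weights.

To use these bounds, we need accuracy on the successor weights of all the states that we visit. We therefore keep a list $\mathcal C$ of weights and solve one program for each. For a weight $c$, let $f_c=\Phi^Tc$, and set

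$$\kappa=(\varepsilon/B)^2,\qquad\Lambda=\kappa I+\sum_{c\in\mathcal C}f_cf_c^T,\qquad d=4m\log_2(B/\varepsilon)\ge8 .$$

Call a weight $c'$ *covered* if $f_{c'}^T\Lambda^{-1}f_{c'}\le1$. Our criterion is that a successor weight joins the list as soon as a simulation meets it and finds it uncovered.

This rule, and the restart that will follow each addition, are taken from the core set method of [12]. The next lemma is standard in that setting [11, 12].

**Lemma 3.3.** *Suppose that $\mathcal C$ is built from the empty list by appending uncovered weights one at a time.*

*(a) The list has at most $d$ elements.*

*(b) Let $\|r^*\|_2\le B$ and $|v_c-f_c^Tr^*|\le\xi$ for all $c\in\mathcal C$. Then $r=\Lambda^{-1}\sum_{c\in\mathcal C}v_cf_c$ satisfies $|f_{c'}^T(r-r^*)|\le\sqrt d\,\xi+\varepsilon$ for every covered weight $c'$.*

*Proof.* (a) Each addition at least doubles $\det\Lambda$. With $y=|\mathcal C|/m$, bounding the determinant by the trace gives $2^y\le1+y/\kappa\le(1+y)/\kappa$. If $y\ge6$, then $1+y\le2^{y/2}$, so $y\le2\log_2(1/\kappa)=d/m$. If $y<6$, use $d/m\ge8$.

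(b) Let $z=\Lambda^{-1}f_{c'}$, so that $\kappa\|z\|_2^2+\sum_c(z^Tf_c)^2=z^T\Lambda z\le1$. We have

$$f_{c'}^T(r-r^*)=\sum_{c\in\mathcal C}(v_c-f_c^Tr^*)\,z^Tf_c-\kappa z^Tr^* .$$

By the Cauchy–Schwarz inequality, the two terms are bounded in absolute value by $\sqrt d\,\xi$ and $\sqrt\kappa B=\varepsilon$. □

## 4. Finding the weights and the constraints

### 4.1. A reinforced program.

Set

$$\Delta=7\sqrt d\,\varepsilon H .$$

Suppose that $V^{k-1}$ approximates $J^{k-1}$ within $\Delta$ on covered weights. By Proposition 2.1, it provides a ceiling for $J^k$ that is only slightly too high. We add this ceiling to the soft program at level $k$:

$$
\begin{aligned}
(R_k):\quad\max_{\|r\|_2\le2B}\ \ &c^T\Phi r\\
&\Phi(x)r\le T_{\delta_k}\Phi r(x)+4\varepsilon&&\text{for all }x,\\
&P_u(x)\Phi r\le P_u(x)V^{k-1}+\Delta+2\varepsilon&&\text{whenever }P_u(x,\cdot)\text{ is covered.}
\end{aligned}
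$$

The reinforcement differs from the one in [1]. It also points in the opposite direction to the guiding constraints of [8], which use the previous approximation as a floor. Its purpose is to supply the number $D$ of Theorem 3.2.

### 4.2. The algorithm.

We use the ellipsoid method. Given an ellipsoid in $\mathbb R^m$ and a half-space whose boundary passes through its center, one step computes an ellipsoid that contains their intersection. The volume is multiplied by at most $e^{-1/(2(m+1))}$ [19, Chapter 8].

Fix a failure probability $\zeta\in(0,1)$, and let

$$N=\lceil2m(m+1)\ln(3B/\varepsilon)\rceil,\qquad Q=(d+1)(KdN+1),$$

$$p_0=\frac{\varepsilon}{2B}\,e^{-1-3\Delta/\delta_K},\qquad n=\lceil p_0^{-1}\ln(Q/\zeta)\rceil .$$

**Procedure Solve$(k,c)$.** Make $N$ ellipsoid steps, starting from the ball $\|r\|_2\le2B$. At the current center $r$:

1. If $\|r\|_2>2B$, cut with the gradient of this constraint and go to the next center.
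2. Simulate $n$ independent runs of $\pi^{\delta_k}_{\Phi r}$ from $c$.
3. If $r$ violates a constraint of $(R_k)$ at a visited state, cut with the gradient of that constraint.
4. Otherwise *accept* $r$, and keep the half-space $\{r':c^T\Phi r'\ge c^T\Phi r\}$.

Return the largest value $v_c$ of $c^T\Phi r$ over the accepted centers. If there is none, or if a cut has zero normal, return $0$.

**Algorithm B.**

1. Start with $\mathcal C$ empty.
2. Set $V^0=H\mathbf 1$. For $k=1,\dots,K$, compute $v_c=\text{Solve}(k,c)$ for each $c\in\mathcal C$, and set
$$r_k=\Lambda^{-1}\sum_{c\in\mathcal C}v_cf_c,\qquad V^k=\Phi r_k .$$
3. Simulate $n$ independent runs of the greedy policy $\pi_{V^K}$ from $\nu$.
4. Return $\pi_{V^K}$.

*Restart rule.* Whenever a run, in Solve or in step 3, visits a state with an uncovered successor weight, append one such weight to $\mathcal C$ and go back to the beginning of step 2.

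### 4.3. Performance of the algorithm.

**Theorem 4.1.** *Under Assumptions 1.1 and 2.2, with probability at least $1-\zeta$, Algorithm B returns a greedy policy $\pi$ such that*

$$\|J_\pi-J^*\|_{1,\nu}\le\frac1{(1-\alpha)^2}\Big(\frac{\ln A}{K}+15\sqrt d\,\varepsilon\Big). \tag{4.1}$$

*Its expected running time is at most $e^{21K\sqrt d\,\varepsilon}$ times a polynomial in $m$, $A$, $H$, $K$, $B/\varepsilon$ and $\ln(1/\zeta)$.*

*Proof.* **Running time.** By Lemma 3.3(a), there are at most $d$ restarts. Between restarts, the algorithm simulates at most $KdN+1$ batches of $n$ runs. Hence there are at most $Q$ batches in all. A run visits $H$ states on average, and the work at each state is polynomial in $m$ and $A$. Since $3\Delta/\delta_K=21K\sqrt d\,\varepsilon$, the stated bound follows.

**The simulations are reliable.** Associate a set $G$ with each batch. In step 3 of the algorithm, $G$ consists of the states whose successor weights are all covered. In Solve, $G$ consists of those states at which, in addition, the current center satisfies the constraints of $(R_k)$.

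The set $G$, the policy and the starting weight are determined before the batch is drawn. If a run leaves $G$ with probability greater than $p_0$, then all $n$ runs stay in $G$ with conditional probability at most $e^{-np_0}\le\zeta/Q$. Thus, with probability at least $1-\zeta$,

$$\text{every batch that stays in }G\text{ has exit probability }p\le p_0. \tag{4.2}$$

Assume (4.2) from now on, and consider the last pass through step 2. The list $\mathcal C$ is fixed during this pass. We show by induction on $k$ that

$$|c'^T(V^k-J^k)|\le\Delta\quad\text{for every covered weight }c'. \tag{4.3}$$

This holds for $k=0$, since $V^0=J^0$. Assume it for $k-1$, and fix $c\in\mathcal C$.

**The value $v_c$ is not too small.** Let $\mathcal B$ be the ball of radius $\varepsilon$ around $r_k^*$. Every $r'\in\mathcal B$ has $\|r'\|_2\le2B$ and $\|\Phi r'-J^k\|_\infty\le2\varepsilon$. Since $J^k$ is the fixed point of the contraction $T_{\delta_k}$, we get $\Phi r'\le T_{\delta_k}\Phi r'+4\varepsilon$. For a covered successor weight, Proposition 2.1 and the induction hypothesis give

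$$P_u(x)\Phi r'\le P_u(x)J^{k-1}+2\varepsilon\le P_u(x)V^{k-1}+\Delta+2\varepsilon .$$

Hence all of $\mathcal B$ is feasible for $(R_k)$. By convexity, a violated constraint has a nonzero gradient, and its cut keeps $\mathcal B$. The objective cuts also have a nonzero normal, because $c$ was uncovered when it was appended.

After $N$ steps, the ellipsoid has smaller volume than $\mathcal B$. Some $r'\in\mathcal B$ has therefore been removed, necessarily by an objective cut at an accepted center $r$. It follows that

$$v_c\ge c^T\Phi r>c^T\Phi r'\ge c^TJ^k-2\varepsilon. \tag{4.4}$$

**The value $v_c$ is not too large.** Let $r$ be any accepted center, and let $G$ be the set associated with its batch. That batch stayed in $G$, so $p(c,\pi_{\Phi r}^{\delta_k},G)\le p_0$ by (4.2). For $x\in G$ and $u\in U(x)$, the ceiling constraint gives

$$
\begin{aligned}
P_u(x)(\Phi r-J^k)&\le P_u(x)(V^{k-1}-J^{k-1})+P_u(x)(J^{k-1}-J^k)+\Delta+2\varepsilon\\
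&\le3\Delta+\delta_k .
\end{aligned}
$$

Apply Theorem 3.2 with $J=\Phi r$, $s=4\varepsilon$, $M=2B$ and $D=3\Delta+\delta_k$. Since $\delta_k\ge\delta_K$, we have $Me^{D/\delta_k}p_0\le\varepsilon$. Therefore

$$v_c\le c^TJ^k+4\varepsilon H+\varepsilon. \tag{4.5}$$

**End of the induction.** By (4.4) and (4.5), $|v_c-f_c^Tr_k^*|\le6\varepsilon H$ for all $c\in\mathcal C$. For covered $c'$, Lemma 3.3(b) then gives

$$|c'^T(V^k-J^k)|\le6\sqrt d\,\varepsilon H+2\varepsilon\le\Delta,$$

which is (4.3).

**The returned policy.** The last batch caused no restart, so it stayed in its set $G$. By (4.2) and (4.3), Theorem 3.1 applies to $J=V^K$ and $\delta=\delta_K$. It bounds the loss by $\delta_KH\ln A+2\Delta H+Hp_0$. Since $p_0\le\varepsilon$, this is at most the right-hand side of (4.1). □

**Corollary 4.2.** *Suppose that Assumptions 1.1 and 2.2 hold with $K=\lceil\ln A/(7\sqrt d\,\varepsilon)\rceil$. With probability at least $1-\zeta$, a greedy policy with*

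$$\|J_\pi-J^*\|_{1,\nu}\le\frac{22\sqrt d\,\varepsilon}{(1-\alpha)^2}$$

*can be found in expected time polynomial in $m$, $A$, $H$, $B/\varepsilon$ and $\ln(1/\zeta)$.*

*Proof.* If $22\sqrt d\,\varepsilon\ge1$, every policy satisfies the bound. Otherwise $e^{21K\sqrt d\,\varepsilon}\le eA^3$, and Theorem 4.1 applies. □

## 5. The first levels cannot be dropped

The returned policy is built from an approximation of $J^K$, so one may ask whether Assumption 2.2 is needed only for large $k$. The answer is negative for every algorithm. Like [14], we hide a vertex of a hypercube. We use unequal costs to make the optimal control unique, which keeps the regularized functions simple.

**Theorem 5.1.** *Fix an integer $q\ge1$. For every large enough $b$, there are numbers $\bar\delta,\varepsilon,B>0$ and a family of deterministic problems with $A=b$ controls, sharing their states, features, discount factor and initial state, with the following properties.*

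*(i) The numbers $m,H,B,1/\bar\delta,1/\varepsilon$ are bounded by a polynomial in $b$, and $\varepsilon\le(mAHB/\bar\delta)^{-q}$.*

*(ii) In each problem, $J^*$ and every $J_\delta$ with $\delta\le\bar\delta$ are each within $\varepsilon$ in maximum norm of some $\Phi r$ with $\|r\|_2\le B$.*

*(iii) Every randomized algorithm that makes at most $2^{b/2}$ queries, even at arbitrary states, has expected loss at least $H/4$ on some problem of the family.*

*Proof.* **The problems.** Let $\ell=4q+4$ and $H=b^\ell$. The state space is $\{0,1\}^b$, and the initial state is $0$. There is one problem for each $w\in\{0,1\}^b$. At $x\ne w$, control $i$ flips bit $i$ and costs $g_i=(b+i)/(2b)$. At $w$, every control is free and leaves the state unchanged.

The features are the functions $m^{-1/2}(-1)^{\sum_{i\in I}x_i}$ with $|I|\le\ell$, so that $m\le(b+1)^\ell$. Set

$$\bar\delta=\frac1{2b^2H},\qquad B=2b\sqrt m,\qquad\varepsilon=2b\,(b/H)^\ell .$$

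Then $mAHB/\bar\delta=O(b^{4\ell})$ and $\varepsilon=2b^{-(\ell^2-\ell-1)}$. Since $\ell^2-\ell-1>4q\ell$, property (i) follows.

**The cost-to-go.** For $0\le t\le1/2$, put $a_i=g_i+t$. Let $y_i$ be the indicator of $x_i\ne w_i$, and define

$$W_t(x)=\sum_{i=1}^by_i\,a_i\,\alpha^{y_1+\dots+y_{i-1}} .$$

This is the cost of correcting the wrong bits in increasing order when control $i$ costs $a_i$. Suppose that $x\ne w$ has wrong bits $i_1<i_2<\cdots$, and let $x^i$ denote $x$ with bit $i$ flipped. The excess $a_i+\alpha W_t(x^i)-W_t(x)$ is zero for $i=i_1$. For $i=i_j$ with $j>1$, it equals

$$(1-\alpha)\sum_{l<j}\alpha^{l-1}(a_{i_j}-a_{i_l})\ge\frac1{2bH}.$$

If bit $i$ is correct, the excess is at least

$$\tfrac12-(1-\alpha^b)\sum_jy_ja_j\ge\tfrac12-\frac{3b^2}{2H}\ge\tfrac14 .$$

In particular, $W_0$ solves Bellman's equation, so $W_0=J^*$.

Now let $\delta\le\bar\delta$ and $t=\delta\ln b$. At $x\ne w$,

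$$T_\delta W_t(x)=-\delta\ln\sum_ie^{-(a_i+\alpha W_t(x^i))/\delta},$$

and $T_\delta W_t(w)=W_t(w)=0$. Every nonzero excess is at least $b\delta$, so $0\le W_t-T_\delta W_t\le\delta be^{-b}$. By contraction, $\|J_\delta-W_t\|_\infty\le H\delta be^{-b}\le e^{-b}$.

**Approximation.** For an integer $0\le j\le b$, Taylor's formula gives

$$\Big|\alpha^j-\sum_{l<\ell}\binom jl(-1/H)^l\Big|\le(b/H)^\ell .$$

Substituting this expansion in $W_t$ yields a polynomial in $x$ of degree at most $\ell$, within $3\varepsilon/4$ of $W_t$. It is bounded by $2b$ in absolute value. By Parseval's identity, it equals $\Phi r$ with $\|r\|_2\le B$. As $e^{-b}\le\varepsilon/4$ for large $b$, this proves (ii).

**Queries.** Run the algorithm on the problem with the same flips and costs but no absorbing state, and then follow the returned policy for $H$ periods. Fix all random choices. At most $2^{b/2}+H$ states are queried or visited.

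If $w$ is not among them, the same queries, answers and trajectory occur in problem $w$. The discounted cost is then at least $H(1-\alpha^H)/2\ge0.31H$. Since $J^*\le b$, the expected loss for a uniformly random $w$ is at least

$$0.31H\big(1-(2^{b/2}+H)2^{-b}\big)-b .$$

This exceeds $H/4$ for large $b$, which proves (iii). □

## 6. Conclusion

When the features approximate the regularized cost-to-go at the levels $\delta_k=H/k$, the soft program can select its weights and its constraints from its own simulations. Each level supplies a ceiling for the next one, and below that ceiling a candidate can be checked on its own trajectories. The resulting greedy policy has a loss controlled by the approximation error, with no reference to the state distribution of an optimal policy.

Our analysis uses bounded costs and the maximum norm. We do not know whether it extends to the Lyapunov-weighted norms of [2], or whether the factor $\sqrt d/(1-\alpha)^2$ is best possible under Assumption 2.2.

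## 7. Appendix

### 7.1. Insights on $J_\delta$.

By the Gibbs variational formula, $T_\delta J(x)$ is the minimum, over distributions $\rho$ on $U(x)$, of

$$\sum_u\rho(u)\big(g_u(x)+\alpha P_u(x)J\big)+\delta\,\mathrm{KL}(\rho\,\|\,\text{uniform}),$$

and $\pi_J^\delta(\cdot|x)$ attains it. Let $R_\pi(x)\in[0,H\ln A]$ be the expected discounted sum of these relative entropies under $\pi$, starting from $x$. The usual dynamic programming argument [18] gives

$$J_\delta=\min_\pi\,(J_\pi+\delta R_\pi), \tag{7.1}$$

where the single policy $\pi^\delta_{J_\delta}$ attains the minimum at all states.

*Proof of Proposition 2.1.* The variational formula gives $TJ\le T_\delta J$, and (7.1) gives $J_\delta\ge0$. Inserting the uniform policy and an optimal policy in (7.1) gives the two upper bounds on $J_\delta$.

By (7.1), $J_\delta$ is nondecreasing in $\delta$ and $J_\delta/\delta$ is nonincreasing. Hence $J^k\le J^{k-1}$ and $kJ^k\ge(k-1)J^{k-1}$ for $k\ge2$. Both inequalities also hold for $k=1$. Thus $0\le J^{k-1}-J^k\le J^{k-1}/k\le\delta_k$. □

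*Proof of Proposition 2.3.* (a) Take $\Phi=(J^1,\dots,J^K)/(H\sqrt K)$.

(b) For each $x$, the function $F(\beta)=\min_\pi(\beta J_\pi(x)+R_\pi(x))$ is concave and Lipschitz on $[0,\infty)$, with $F(0)=0$. For $\beta>0$, let $\pi(\beta)$ be the policy that attains (7.1) at $\delta=1/\beta$. Then $J_{\pi(\beta)}(x)$ is a supergradient of $F$ at $\beta$, and so

$$J_\delta=\delta\int_0^{1/\delta}J_{\pi(\beta)}\,d\beta .$$

Thus $J_\delta$ is an average of cost-to-go functions of policies. The functions within $\varepsilon$ of $\{\Phi r:\|r\|_2\le B\}$ form a closed convex set, which therefore contains $J_\delta$.

(c) Let every state be absorbing, with two controls of costs $0$ and $1$. Each $J_\delta$ is constant, while every vector in $\{0,H\}^{\mathcal S}$ is the cost-to-go of a policy. If $m<|\mathcal S|$, choose $z\ne0$ with $z^T\Phi=0$. One of the vectors $J=H\mathbf 1_{\{z>0\}}$ and $J=H\mathbf 1_{\{z<0\}}$ has $|z^TJ|\ge H\|z\|_1/2$. For this vector, $\|J-\Phi r\|_\infty\ge H/2$ for every $r$. □
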